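\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb,amsmath,MnSymbol}
\usepackage[left=3cm,right=3cm]{geometry}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\JTO}{\mathsf{JTO}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Subf}{\mathsf{Subf}}
\newcommand{\MCS}{\mathsf{MCS}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\runs}{\mathcal{R}}
\newcommand{\fam}{\mathcal{A}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\wprev}{\text{\textcircled{\scriptsize w}}}
\newcommand{\sprev}{\text{\textcircled{\scriptsize s}}}
\newcommand{\once}{{\diamondminus}}
\newcommand{\sofar}{{\boxminus}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\since}{\mathbin{\mathcal{S}}}
\newcommand{\tm}[1]{(\mathtt{time}=#1)}
\newcommand{\ob}[1]{[#1]^{\Ob}}
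\newcommand{\ax}[1]{\textsf{(#1)}}
\newcommand{\wid}{\mathrm{wd}_{\CS}}

\begin{document}

\title{Completeness of a temporal logic of epistemic and normative justifications,\\
with tight bounds on non-normal states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ghari's logic $\JTO$ joins linear temporal logic with epistemic and deontic justification
logic. Its completeness theorem, for Fitting models and for neighborhood models, was stated for
finite sets of premises. We make some necessary corrections to the system, replace the proof for
neighborhood models, and strengthen the theorem in two ways. First, for every constant
specification, completeness holds for all sets of premises with finitely many temporal
subformulas, and one infinitary rule extends it to arbitrary sets. Second, we determine how many
non-normal states neighborhood models need in order to satisfy every consistent formula of length
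at most $n$. The number is $\log_2 n\pm O(1)$ for finite constant specifications and
$2^{\Theta(n)}$ for axiomatically appropriate schematic ones. For axiomatically appropriate
injective specifications, one fixed formula already needs infinitely many. Up to an additive
constant, the finite growth rates that occur are exactly the nondecreasing functions bounded
below by $\log_2 n$.
\end{abstract}

\section{Introduction}

In a justification logic the modal box is replaced by a family of terms, so that a formula
records the reason for which something is known. The subject began with Artemov's Logic of Proofs
\cite{Art01}; see \cite{KS19} for a textbook account. Terms have since been read as reasons for
obligations \cite{FP19,FGLS21}, and justification logics have been equipped with temporal
operators \cite{BGS17,Gha18}. Ghari \cite{Gha21} brought these lines together in the logic $\JTO$
of justification, time and obligation. Like other justification logics, it depends on a
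\emph{constant specification} $\CS$, which says which axioms are justified by which constants.

The main theorem of \cite{Gha21} (Theorems 5.12 and 6.11 there) states that derivability from a
finite set of premises coincides with consequence in two semantics. One is based on Fitting
models \cite{Fit05}, and the other on neighborhood models. In a neighborhood model a reason is
attached to sets of states. Equivalent formulas may have different reasons, so these models
contain \emph{non-normal states}, at which formulas take arbitrary truth values. The device goes
back to Rantala \cite{Ran82}. It also underlies the subset models of Lehmann and Studer
\cite{LS19} and their deontic versions \cite{FGLS21}, whose canonical models take every set of
formulas as a state. Finite model properties are known for Fitting models \cite{Stu15}, but there
equivalent formulas are kept apart by a syntactic evidence function. To our knowledge, the number
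of non-normal states that completeness requires has not been determined before.

The theorem of \cite{Gha21} needs three small corrections. The axioms lack the duality between
`sometime' and `always' (Remark~\ref{rem:dual}), the evidence functions lack the condition for
sums, and truth at a state of a neighborhood model has to be well defined. Throughout, $\JTO$ and
its semantics are understood with these corrections. A more substantial problem concerns the
proof for neighborhood models. It builds models with no non-normal states, and such models never
suffice (Remark~\ref{rem:transfer}).

This paper gives a self-contained proof and strengthens the theorem in two directions. The first
concerns premises. For every $\CS$, the finitary system is complete for all sets of premises with
finitely many temporal subformulas, and with one infinitary rule it is complete for arbitrary
sets (Theorems~\ref{thm:F}, \ref{thm:omega} and~\ref{thm:N}). Models with a single run and
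countably many non-normal states are enough. This part adapts known methods, which are credited
where they are used.

The second direction, which is our main contribution, concerns the models. We find the number of
non-normal states needed for the consistent formulas of length at most $n$
(Theorem~\ref{thm:width}). Three standard kinds of constant specification give three different
answers.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
constant specification & non-normal states needed\\
\hline
finite & $\log_2 n\pm O(1)$\\
axiomatically appropriate and schematic & $2^{\Theta(n)}$\\
axiomatically appropriate and injective & infinitely many, for one fixed formula\\
\hline
\end{tabular}
\end{center}
Each row holds for every specification of its kind. The upper bounds use a single run, and the
lower bounds apply to all neighborhood models. The logarithmic lower bound holds for every $\CS$,
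and every nondecreasing function above it is attained by some $\CS$ up to an additive constant.

Sections~\ref{sec:language} and~\ref{sec:axioms} fix the language and the axioms.
Section~\ref{sec:semantics} recalls the Fitting semantics, and Section~\ref{sec:completeness}
proves the completeness theorems for it. Section~\ref{sec:neighborhood} transfers them to
neighborhood models. Section~\ref{sec:width} counts non-normal states.

\section{Language}
\label{sec:language}

Fix a finite nonempty set $\Ag$ of agents, and countably infinite sets of constants $c$,
variables $x$ and atomic propositions $p\in\Prop$. Epistemic terms $t$, deontic terms $s$ and
formulas $\phi\in\Fm$ are given by
\begin{gather*}
t ::= c\mid x\mid\ !t\mid t+t\mid t\cdot t,\qquad\qquad
s ::= c\mid x\mid \ddagger s\mid s\cdot s,\\
\phi ::= p\mid\bot\mid\phi\to\phi\mid\nxt\phi\mid\wprev\phi\mid\phi\until\phi\mid
\phi\since\phi\mid[t]_i\phi\mid\ob{s}_i\phi\qquad(i\in\Ag).
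\end{gather*}
The four temporal operators are next, weak previous, until and since. The formulas $[t]_i\phi$
and $\ob{s}_i\phi$ are the epistemic and deontic \emph{assertions}, and $\phi$ is their
\emph{body}. We put $\neg\phi:=\phi\to\bot$ and $\top:=\neg\bot$, define $\vee$, $\wedge$ and
$\leftrightarrow$ as usual, and abbreviate
\begin{gather*}
\sprev\phi:=\neg\wprev\neg\phi,\qquad
\Diamond\phi:=\top\until\phi,\qquad \Box\phi:=\neg\Diamond\neg\phi,\\
\once\phi:=\top\since\phi,\qquad \sofar\phi:=\neg\once\neg\phi,\qquad
\tm{m}:=\sprev^m\wprev\bot.
\end{gather*}

The \emph{length} $|\phi|$ is the number of nodes in the parse tree of $\phi$, with terms
included and abbreviations unfolded. Thus $|[t]_i\phi|=1+|t|+|\phi|$. We write $\Subf(T)$ for the
set of subformulas of the members of $T$; the body of an assertion counts as a subformula. A
formula is \emph{temporal} if its main connective is $\nxt$, $\wprev$, $\until$ or $\since$. A
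set $T$ is \emph{temporally finite} if $\Subf(T)$ contains only finitely many temporal formulas.
An infinite example is the set that expresses common knowledge of the contract between Protagoras
and Euathlus in \cite[Section 7.1]{Gha21}.

\section{Axioms}
\label{sec:axioms}

The axioms are all propositional tautologies of the language and all instances of the following
schemes.

\medskip\noindent\textbf{Axioms for time:}
\[
\begin{array}{l@{\quad}l}
\ax{k} & \ast(\phi\to\psi)\to(\ast\phi\to\ast\psi)\quad
         \text{for }\ast\in\{\nxt,\wprev,\Box,\sofar\}\\
\ax{fun} & \nxt\neg\phi\leftrightarrow\neg\nxt\phi\\
\ax{sw} & \sprev\phi\to\wprev\phi\\
\ax{initial} & \once\wprev\bot\\
\ax{ind} & \Box(\phi\to\nxt\phi)\to(\phi\to\Box\phi),\qquad
           \sofar(\phi\to\wprev\phi)\to(\phi\to\sofar\phi)\\
\ax{U1},\ax{S1} & \phi\until\psi\to\Diamond\psi,\qquad \phi\since\psi\to\once\psi\\
\ax{U2} & \phi\until\psi\leftrightarrow\psi\vee(\phi\wedge\nxt(\phi\until\psi))\\
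\ax{S2} & \phi\since\psi\leftrightarrow\psi\vee(\phi\wedge\sprev(\phi\since\psi))\\
\ax{FP},\ax{PF} & \phi\to\nxt\sprev\phi,\qquad \phi\to\wprev\nxt\phi\\
\ax{dual} & \Diamond\phi\to\neg\Box\neg\phi,\qquad \once\phi\to\neg\sofar\neg\phi
\end{array}
\]
\textbf{Axioms for reasons:}
\[
\begin{array}{l@{\quad}l}
\ax{application} & [t]_i(\phi\to\psi)\to([u]_i\phi\to[t\cdot u]_i\psi)\\
\ax{sum} & [t]_i\phi\to[t+u]_i\phi,\qquad [u]_i\phi\to[t+u]_i\phi\\
\ax{factivity} & [t]_i\phi\to\phi\\
\ax{positive introspection} & [t]_i\phi\to[!t]_i[t]_i\phi\\
\ax{application-O} & \ob{s}_i(\phi\to\psi)\to(\ob{u}_i\phi\to\ob{s\cdot u}_i\psi)\\
\ax{no conflicts} & \ob{s}_i\phi\to\neg\ob{s}_i\neg\phi\\
\ax{obligated factivity} & \ob{\ddagger s}_i(\ob{s}_i\phi\to\phi)
\end{array}
\]

A \emph{constant specification} is a set $\CS=\CS^\Ep\cup\CS^\Ob$. The members of $\CS^\Ep$ have
the form $[c_k]_{i_k}\cdots[c_1]_{i_1}A$ and those of $\CS^\Ob$ have the form
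$\ob{c_k}_{i_k}\cdots\ob{c_1}_{i_1}A$, where $k\ge1$ and $A$ is an axiom. When $k>1$, the body of
a member must again be a member. The theorems of $\JTO_\CS$ are generated from the axioms and
$\CS$ by modus ponens and by necessitation for $\nxt$, $\wprev$, $\Box$ and $\sofar$. We write
$T\vdash_\CS\chi$ if $\bigwedge T_0\to\chi$ is a theorem for some finite $T_0\subseteq T$, and
call $T$ \emph{consistent} if $T\not\vdash_\CS\bot$.

\begin{definition}
A constant specification $\CS$ is
\begin{enumerate}
\item \emph{axiomatically appropriate} if, for every axiom $A$ and every nonempty sequence of
agents, it contains a formula of each of the two forms above;
\item \emph{schematic} if it is closed under substitution of formulas for atomic propositions;
\item \emph{injective} if, for each $c$ and $i$, it contains at most one formula $[c]_i\phi$ and
at most one formula $\ob{c}_i\phi$.
\end{enumerate}
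\end{definition}

A specification in which constants justify whole axiom schemes is schematic in this sense. Giving
every requirement in item~1 its own constants produces an axiomatically appropriate injective
specification.

\begin{remark}\label{rem:dual}
The system of \cite{Gha21} is the one above without \ax{dual}. For no constant specification does
it derive the valid formula $\neg\Diamond\bot$. To see this, evaluate formulas on $\N$, reading
every assertion as its body. Use the standard temporal clauses, with one exception: a formula
$\phi\until\bot$, whose second argument is literally $\bot$, holds at $n$ iff $\phi$ holds at all
$m\ge n$. Since $\neg\phi$ is never literally $\bot$, the operator $\Box$ keeps its meaning. The
axioms \ax{U1} and \ax{U2} also hold for $\psi=\bot$. So every theorem of that system is true
everywhere, and so is $\Diamond\bot$.
\end{remark}

\begin{lemma}\label{lem:induction}
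If $\vdash_\CS\alpha\to\neg\psi\wedge\nxt\alpha$, then
$\vdash_\CS\alpha\to\neg(\phi\until\psi)$. If $\vdash_\CS\alpha\to\neg\psi\wedge\wprev\alpha$,
then $\vdash_\CS\alpha\to\neg(\phi\since\psi)$.
\end{lemma}
\begin{proof}
Necessitation and \ax{ind} give $\alpha\to\Box\alpha$. Necessitation and \ax{k} give
$\Box\alpha\to\Box\neg\psi$. Now apply \ax{dual} and \ax{U1}. The second claim is proved in the
same way. \qed
\end{proof}

\section{Semantics}
\label{sec:semantics}

For sets of formulas $P$ and $Q$, put
\[
P\cdot Q:=\{\psi\mid \phi\to\psi\in P\text{ for some }\phi\in Q\},\qquad
I_{i,s}:=\{\ob{s}_i\phi\to\phi\mid\phi\in\Fm\}.
\]
A set $P$ is \emph{conflict-free} if it contains no formula together with its negation.
Equivalently, $\bot\notin P\cdot P$.

\begin{definition}
An \emph{evidence assignment} $E=(e_i,o_i)_{i\in\Ag}$ consists of maps $e_i$ from epistemic terms
and $o_i$ from deontic terms to sets of formulas, such that:
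\begin{itemize}
\item[] \textup{(E1)} $\phi\in e_i(c)$ if $[c]_i\phi\in\CS$; \
$e_i(t)\cdot e_i(u)\subseteq e_i(t\cdot u)$; \ $e_i(t)\cup e_i(u)\subseteq e_i(t+u)$; \ and
$[t]_i\phi\in e_i(!t)$ if $\phi\in e_i(t)$.
\item[] \textup{(E2)} $\phi\in o_i(c)$ if $\ob{c}_i\phi\in\CS$; \
$o_i(s)\cdot o_i(u)\subseteq o_i(s\cdot u)$; \ and $I_{i,s}\subseteq o_i(\ddagger s)$.
\item[] \textup{(E3)} Every $o_i(s)$ is conflict-free.
\end{itemize}
The sets $e_i(t)$ and $o_i(s)$ are the \emph{values} of $E$.
\end{definition}

The condition on sums is missing from \cite[Definition 4.3]{Gha21}. It is needed for the
soundness of \ax{sum}.

\begin{definition}
An \emph{F-interpreted system} has a set $S$ of states and a nonempty set $\runs$ of \emph{runs}
$r:\N\to S$. For each agent it has a preorder $R_i$ on $S$ and a relation $R_i^\Ob$ on $S$ such
that $wR_i^\Ob v$ implies $vR_i^\Ob v$. Each state $w$ carries an evidence assignment
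$(e_i^w,o_i^w)_{i\in\Ag}$, with $e_i^w(t)\subseteq e_i^v(t)$ whenever $wR_iv$. Each state $r(n)$
carries a set $\nu(r(n))\subseteq\Prop$.

Truth is defined at \emph{points} $(r,n)$. An atom $p$ is true iff $p\in\nu(r(n))$, the Boolean
clauses are classical, and
\begin{align*}
(r,n)\models\nxt\phi &\iff (r,n+1)\models\phi,\\
(r,n)\models\wprev\phi &\iff n=0\text{ or }(r,n-1)\models\phi,\\
(r,n)\models\phi\until\psi &\iff \text{for some }m\ge n,\ (r,m)\models\psi
   \text{ and }(r,k)\models\phi\text{ for }n\le k<m,\\
(r,n)\models\phi\since\psi &\iff \text{for some }m\le n,\ (r,m)\models\psi
   \text{ and }(r,k)\models\phi\text{ for }m<k\le n,\\
(r,n)\models[t]_i\phi &\iff \phi\in e_i^{r(n)}(t)\text{ and }(r',n')\models\phi
   \text{ whenever }r(n)\,R_i\,r'(n'),\\
(r,n)\models\ob{s}_i\phi &\iff \phi\in o_i^{r(n)}(s)\text{ and }(r',n')\models\phi
   \text{ whenever }r(n)\,R_i^\Ob\,r'(n').
\end{align*}
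We write $T\models_\CS\chi$ if $\chi$ is true at every point of every such system at which all
members of $T$ are true.
\end{definition}

The formula $\tm{m}$ is true at $(r,n)$ iff $n=m$. Soundness is the usual induction on
derivations. Positive introspection uses transitivity and the monotonicity of $e_i^w$, factivity
uses reflexivity, and obligated factivity uses the condition on $R_i^\Ob$. The remaining axioms
for reasons follow from (E1)--(E3), and the members of $\CS$ are handled by induction on their
prefixes. In particular, satisfiable formulas are consistent.

\paragraph{\textbf{Linear systems.}}
Call a system \emph{linear} if $S=\N$, its only run is the identity, each $R_i$ is the identity,
and each $R_i^\Ob$ is empty. Such a system is just a sequence of valuations and evidence
assignments, in the spirit of Mkrtychev's models \cite{Mkr97}. In it,
\[
n\models[t]_i\phi\iff\phi\in e_i^n(t)\text{ and }n\models\phi,\qquad\qquad
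n\models\ob{s}_i\phi\iff\phi\in o_i^n(s).
\]
The next two lemmas supply evidence assignments.

\begin{lemma}\label{lem:H}
Let $Q$ be a set of epistemic assertions whose terms are constants. There is a set $H_Q$ of
formulas with the following properties.
\begin{enumerate}
\item $H_Q$ contains all tautologies.
\item For a tautology $\tau$, we have $[c]_i\tau\in H_Q$ if $[c]_i\tau\notin Q$, and
$\neg[c]_i\tau\in H_Q$ otherwise.
\item Setting $e_i(t)=\Fm$ and $o_i(s)=H_Q$ for all $i,t,s$ gives an evidence assignment $E_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Evaluate formulas on $\N$ with all atoms true and with the standard Boolean and temporal clauses.
Read a deontic assertion as its body. Let an epistemic assertion be true iff its body is true and
the assertion is not in $Q$. Let $H_Q$ be the set of formulas true at $0$. Items 1 and 2 are
clear.

Every axiom is true everywhere. For application, sum and positive introspection this is because
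the term in the conclusion is not a constant. Hence $H_Q$ contains the bodies of all members of
$\CS^\Ob$. It also includes every $I_{i,s}$, is closed under modus ponens, and is conflict-free.
This gives item~3. \qed
\end{proof}

A family $\fam$ of conflict-free sets is \emph{stable} if, for all $P,Q\in\fam$, the set
$P\cdot Q$ is included in a member of $\fam$.

\begin{lemma}\label{lem:stable}
Let $\fam$ be stable and $i\in\Ag$. For every deontic term $s$ that is not an application, let
$g(s)$ be a subset of a member of $\fam$. Suppose that $\phi\in g(c)$ whenever
$\ob{c}_i\phi\in\CS$, and that $I_{i,s}\subseteq g(\ddagger s)$ for all $s$. Then every
conjunction of assertions $\ob{s}_i\phi$ with $\phi\in g(s)$ is consistent.
\end{lemma}
\begin{proof}
Extend $g$ by $g(s\cdot u):=g(s)\cdot g(u)$. By induction, every value of $g$ is included in a
member of $\fam$, and so is conflict-free. Replacing $o_i$ by $g$ in $E_\emptyset$ therefore
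gives an evidence assignment. A linear system that uses it at all times satisfies the
conjunction. \qed
\end{proof}

\section{Completeness}
\label{sec:completeness}

The temporal part of the argument follows the method of acceptable sequences
\cite{LP00,HMV04,Gha18}. We give the details because the axioms have changed and the premises may
be infinite. Let $\MCS$ be the set of maximal consistent sets. For $\Gamma\in\MCS$, put
$\Gamma^+:=\{\phi\mid\nxt\phi\in\Gamma\}$.

\begin{lemma}\label{lem:successor}
Let $\Gamma,\Delta\in\MCS$.
\begin{enumerate}
\item $\Gamma^+\in\MCS$. Moreover, $\phi\in\Gamma$ iff $\sprev\phi\in\Gamma^+$ iff
$\wprev\phi\in\Gamma^+$.
\item If $\wprev\bot\in\Delta$, then $\Delta$ contains every $\wprev\phi$ and no $\sprev\phi$.
Otherwise $\Delta=\Lambda^+$ for some $\Lambda\in\MCS$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The first claim follows from necessitation, \ax{k} and \ax{fun}. If $\phi\in\Gamma$, then
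$\sprev\phi,\wprev\phi\in\Gamma^+$ by \ax{FP} and \ax{sw}. If $\phi\notin\Gamma$, the same
argument gives $\wprev\neg\phi,\sprev\neg\phi\in\Gamma^+$. The first of these excludes
$\sprev\phi$. The second excludes $\wprev\phi$, since $\wprev\phi\to\wprev\neg\neg\phi$ is a
theorem.

2. The first claim holds because $\wprev\bot\to\wprev\psi$ is a theorem for every $\psi$. If
$\wprev\bot\notin\Delta$, then $\{\phi\mid\wprev\phi\in\Delta\}$ is consistent, by \ax{k} and
necessitation. Extend it to $\Lambda\in\MCS$. By \ax{PF}, $\Delta\subseteq\Lambda^+$, and
equality follows from maximality. \qed
\end{proof}

\begin{definition}
Let $\Sigma$ be closed under subformulas, with $\wprev\bot\in\Sigma$. The \emph{type} of
$\Gamma\in\MCS$ is $\Gamma\cap\Sigma$. There is an \emph{edge} from the type of $\Delta$ to the
type of $\Delta^+$, for every $\Delta\in\MCS$. A sequence $(\Gamma_n)_{n\in\N}$ in $\MCS$ is
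\emph{$\Sigma$-acceptable} if
\begin{itemize}
\item[] \textup{(A1)} $\wprev\bot\in\Gamma_0$;
\item[] \textup{(A2)} for every $n$, there is an edge from the type of $\Gamma_n$ to the type of
$\Gamma_{n+1}$;
\item[] \textup{(A3)} if $\phi\until\psi\in\Gamma_n\cap\Sigma$, then $\psi\in\Gamma_m$ for some
$m\ge n$.
\end{itemize}
\end{definition}

By \ax{U2}, if there is an edge from $X$ to $Y$ and $\phi\until\psi\in\Sigma$, then
\begin{equation}\label{eq:unfold}
\phi\until\psi\in X\iff \psi\in X,\text{ or both }\phi\in X\text{ and }\phi\until\psi\in Y.
\end{equation}

\begin{lemma}\label{lem:acceptable}
If $\Sigma$ is finite, then every $\Gamma\in\MCS$ occurs in a $\Sigma$-acceptable sequence that
has at most $2^{|\Sigma|}$ distinct members.
\end{lemma}
\begin{proof}
For every set $\mathcal X$ of types, there is a Boolean combination $\alpha_{\mathcal X}$ of
members of $\Sigma$ that belongs to exactly those maximal consistent sets whose type is in
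$\mathcal X$. Recall that a formula belonging to every maximal consistent set is a theorem.
Reachability below allows paths of length zero.

First, the type of $\Gamma$ is reachable from a type containing $\wprev\bot$. Let $\mathcal X$ be
the set of types from which it is reachable, and suppose that none of them contains
$\wprev\bot$. If $\alpha_{\mathcal X}\in\Delta$, then $\Delta=\Lambda^+$ for some $\Lambda$, by
Lemma~\ref{lem:successor}. The type of $\Lambda$ is in $\mathcal X$, so
$\wprev\alpha_{\mathcal X}\in\Delta$. Thus
$\vdash_\CS\alpha_{\mathcal X}\to\neg\wprev\bot\wedge\wprev\alpha_{\mathcal X}$.
Lemma~\ref{lem:induction} gives $\neg\once\wprev\bot\in\Gamma$, contrary to \ax{initial}.

Second, if a type $X$ contains $\phi\until\psi$, then a type containing $\psi$ is reachable from
$X$. Otherwise the set $\mathcal X$ of types reachable from $X$ satisfies
$\vdash_\CS\alpha_{\mathcal X}\to\neg\psi\wedge\nxt\alpha_{\mathcal X}$, and
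Lemma~\ref{lem:induction} gives a contradiction.

The graph of types is finite, and every type has an outgoing edge. So there is an infinite path
that starts at a type containing $\wprev\bot$, passes through the type of $\Gamma$, enters a
strongly connected component $C$ that no edge leaves, and visits each member of $C$ infinitely
often. Suppose that $\phi\until\psi$ occurs on this path and that $\psi$ occurs neither there nor
later. By \eqref{eq:unfold}, $\phi\until\psi$ persists into $C$. By the second observation, a
member of $C$ contains $\psi$, a contradiction.

Finally, choose one maximal consistent set of each type, with $\Gamma$ chosen for its own type,
and replace the types on the path by these sets. \qed
\end{proof}

Every $\Gamma\in\MCS$ determines an evidence assignment $E^\Gamma$, given by
\[
e_i^\Gamma(t):=\{\phi\mid[t]_i\phi\in\Gamma\},\qquad
o_i^\Gamma(s):=\{\phi\mid\ob{s}_i\phi\in\Gamma\}.
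\]
Conditions (E1)--(E3) follow from the axioms for reasons and from $\CS\subseteq\Gamma$. An
evidence assignment $E$ \emph{fits $\Gamma$ on $\Theta$} if $\phi\in e_i(t)$ is equivalent to
$[t]_i\phi\in\Gamma$ for all $[t]_i\phi\in\Theta$, and $\phi\in o_i(s)$ is equivalent to
$\ob{s}_i\phi\in\Gamma$ for all $\ob{s}_i\phi\in\Theta$. In particular, $E^\Gamma$ fits $\Gamma$
on every set.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $(\Gamma_n)$ be $\Sigma$-acceptable. Let $\Theta$ be closed under subformulas, with all its
temporal members in $\Sigma$. Consider a linear system in which $\nu(n)=\Gamma_n\cap\Prop$ and
the assignment at $n$ fits $\Gamma_n$ on $\Theta$. Then $n\models\theta$ iff $\theta\in\Gamma_n$,
for all $\theta\in\Theta$ and $n\in\N$.
\end{lemma}
\begin{proof}
We use induction on $\theta$. Atoms, Boolean connectives and deontic assertions are immediate.
Next, $n\models[t]_i\phi$ iff both $[t]_i\phi$ and $\phi$ are in $\Gamma_n$. By factivity, this
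holds iff $[t]_i\phi\in\Gamma_n$.

A temporal $\theta$ lies in $\Sigma$ together with its subformulas, so (A2) applies to them. The
cases $\nxt\phi$ and $\wprev\phi$ follow from (A1), (A2) and Lemma~\ref{lem:successor}. By these
facts and \ax{S2}, we have $\phi\since\psi\in\Gamma_n$ iff either $\psi\in\Gamma_n$, or $n>0$,
$\phi\in\Gamma_n$ and $\phi\since\psi\in\Gamma_{n-1}$. Truth obeys the same recursion, which
settles this case.

If $n\models\phi\until\psi$, apply \eqref{eq:unfold} backwards from the witness to obtain
$\phi\until\psi\in\Gamma_n$. Conversely, let $\phi\until\psi\in\Gamma_n$. By (A3) there is a
least $m\ge n$ with $\psi\in\Gamma_m$, and \eqref{eq:unfold} gives $\phi\in\Gamma_k$ for
$n\le k<m$. \qed
\end{proof}

\begin{lemma}\label{lem:existence}
Let $T$ be consistent and temporally finite. There is a finite set $\mathcal G\subseteq\MCS$ with
the following property. Whenever an assignment that fits $\Gamma$ on $\Subf(T)$ is chosen for
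each $\Gamma\in\mathcal G$, the set $T$ is satisfied in a linear system that uses only the chosen
assignments. If $T$ is a single formula of length at most $n$, we can take
$|\mathcal G|\le2^{n+2}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of the subformulas of $\wprev\bot$ and of the temporal members of
$\Subf(T)$. This set is finite, and $|\Sigma|\le n+2$ in the case of a single formula. Apply
Lemma~\ref{lem:acceptable} to a maximal consistent extension of $T$. Let $\mathcal G$ be the set
of members of the resulting sequence, and apply the Truth Lemma with $\Theta=\Subf(T)$. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:F}
Let $\CS$ be any constant specification and let $T$ be temporally finite. Then
$T\vdash_\CS\chi$ iff $T\models_\CS\chi$. If $T\not\vdash_\CS\chi$, there is a linear
countermodel.
\end{theorem}
\begin{proof}
Soundness was noted above. If $T\not\vdash_\CS\chi$, apply Lemma~\ref{lem:existence} to
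$T\cup\{\neg\chi\}$ and choose the assignments $E^\Gamma$. \qed
\end{proof}

\paragraph{\textbf{Arbitrary sets of premises.}}
Theorem~\ref{thm:F} fails without a restriction on $T$. The set
$\{\Diamond p\}\cup\{\nxt^k\neg p\mid k\in\N\}$ is unsatisfiable, although each of its finite
subsets is satisfiable. We therefore consider the rule
\[
\frac{\psi\to(\tm{m}\to\nxt^k\phi)\quad\text{for all }m,k\in\N}{\psi\to\Box\phi}\ (\omega).
\]
Write $T\vdash^\omega_\CS\chi$ if $\chi$ belongs to the least set that contains $T$ and the
theorems of $\JTO_\CS$ and is closed under modus ponens and $(\omega)$. The next proof uses the
standard Henkin construction for countably many infinitary rules (cf.\ \cite{Gol93}).

\begin{theorem}[Strong completeness]\label{thm:omega}
For all $\CS$, $T$ and $\chi$, we have $T\vdash^\omega_\CS\chi$ iff $T\models_\CS\chi$. If
$T\not\vdash^\omega_\CS\chi$, there is a linear countermodel.
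\end{theorem}
\begin{proof}
The formulas true at a point $(r,n)$ are closed under $(\omega)$, as the premises with $m=n$
show. This gives soundness. The deduction theorem holds for $\vdash^\omega_\CS$, because an extra
hypothesis can be absorbed into $\psi$.

Suppose that $T\not\vdash^\omega_\CS\chi$. Put $T_0:=T\cup\{\neg\chi\}$ and enumerate $\Fm$ as
$\phi_0,\phi_1,\ldots$. If $T_j\vdash^\omega_\CS\tm{m}\to\nxt^k\phi_j$ for all $m$ and $k$, then
$T_j\vdash^\omega_\CS\Box\phi_j$, and we form $T_{j+1}$ by adding $\Box\phi_j$. Otherwise we add
the negation of an implication $\tm{m}\to\nxt^k\phi_j$ that is not derivable from $T_j$. By the
deduction theorem, $T_j\not\vdash^\omega_\CS\bot$ for all $j$. So $\bigcup_jT_j$ is consistent
and extends to some $\Gamma\in\MCS$. For every $\phi$,
\begin{equation}\label{eq:witness}
\Box\phi\in\Gamma,\quad\text{or}\quad \tm{m}\in\Gamma\text{ and }\nxt^k\phi\notin\Gamma
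\text{ for some }m,k.
\end{equation}

The formula $\Box\bot$ is inconsistent by Theorem~\ref{thm:F}, so $\tm{n_0}\in\Gamma$ for some
$n_0$. Put $\Gamma_{n_0}:=\Gamma$. Lemma~\ref{lem:successor} extends this in both directions to a
sequence with $\Gamma_{n+1}=\Gamma_n^+$ for all $n$, and with $\tm{n}\in\Gamma_n$ for
$n\le n_0$. This sequence satisfies (A1) and (A2) for $\Sigma=\Fm$.

To check (A3), suppose that $\phi\until\psi\in\Gamma_n$ and $\psi\notin\Gamma_m$ for all
$m\ge n$. Choose $d\ge0$ with $n_0+d\ge n$. By \eqref{eq:unfold},
$\nxt^d(\phi\until\psi)\in\Gamma$. Also $\nxt^k\nxt^d\neg\psi\in\Gamma$ for all $k$, so
$\Box\nxt^d\neg\psi\in\Gamma$ by \eqref{eq:witness}. These two members of $\Gamma$ are jointly
unsatisfiable, and hence inconsistent by Theorem~\ref{thm:F}. This contradiction proves (A3).

The Truth Lemma, with $\Theta=\Fm$ and the assignments $E^{\Gamma_n}$, now gives a linear system
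that satisfies $T_0$ at $n_0$. \qed
\end{proof}

\section{Interpreted-neighborhood systems}
\label{sec:neighborhood}

\begin{definition}\label{def:neighborhood}
An \emph{interpreted-neighborhood system} has a set $S$ of states and a nonempty set $\runs$ of
runs on $S$. The states $r(n)$ are \emph{normal}, and all others are \emph{non-normal}. A
valuation gives a set $\nu(w)\subseteq\Prop$ for each normal $w$, and a set $\nu(w)\subseteq\Fm$
for each non-normal $w$. For each normal $w$, agent $i$ and terms $t,s$, there are families
$N_i(w,t)$ and $N_i^\Ob(w,s)$ of subsets of $S$. We require the following.
\begin{enumerate}
\item There is a truth relation between states and formulas, with \emph{truth sets}
$\|\phi\|:=\{w\in S\mid w\models\phi\}$, that obeys these clauses. At a non-normal state,
$w\models\phi$ iff $\phi\in\nu(w)$. At every $w=r(n)$, the atomic, Boolean and temporal clauses
of Section~\ref{sec:semantics} hold along $r$, and
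\[
w\models[t]_i\phi\iff\|\phi\|\in N_i(w,t),\qquad
w\models\ob{s}_i\phi\iff\|\phi\|\in N_i^\Ob(w,s).
\]
\item All axioms for reasons and all members of $\CS$ are true at every normal state.
\end{enumerate}
We write $T\models^N_\CS\chi$ for consequence at normal states. The \emph{width} of a system is
the number of its non-normal states.
\end{definition}

Item 2 restates the nine conditions of \cite[Definition 6.3]{Gha21}. For instance, the truth of
\ax{no conflicts} says that $\|\phi\|$ and $\|\neg\phi\|$ are never both in $N_i^\Ob(w,s)$. The
truth relation in item~1 is unique, by induction on formulas. Its existence is tacitly assumed in
\cite{Gha21}, and it is automatic when distinct points carry distinct states. One could instead
evaluate formulas at points, and let truth sets consist of points and non-normal states. This
amounts to splitting each normal state into its points, and does not change the width.

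\begin{remark}\label{rem:transfer}
In \cite[Lemma 6.9]{Gha21}, an F-interpreted system is translated into a neighborhood system of
width $0$. The proof infers that $\psi$ is in an evidence set from the fact that $\|\psi\|$ is
the truth set of some member of that set. This step fails, and so does the translation. Every
system of width $0$ satisfies $[x]_i(p\to p)\leftrightarrow[x]_i(q\to q)$. But a linear system
refutes this formula: use $E_\emptyset$, with $e_i(x)$ changed to $\{p\to p\}$.
\end{remark}

The following lemma provides a correct translation for linear systems. Using sets of formulas as
non-normal states is familiar from \cite{LS19,FGLS21}; here we keep track of how many are needed.
For a family $W$ of sets of formulas, write $\phi\sim_W\psi$ if $\phi$ and $\psi$ belong to the
same members of $W$.

\begin{lemma}\label{lem:transfer}
Suppose that every value of every assignment in a linear system is a union of $\sim_W$-classes.
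Then there is an interpreted-neighborhood system with a single run and width $|W|$ in which the
same formulas are true at each time.
\end{lemma}
\begin{proof}
Let $S$ be the disjoint union of $\N$ and $W$, with the single run $r(n)=n$. Keep the valuation
on $\N$, and put $\nu(w):=w$ for $w\in W$. With $\models$ referring to the linear system, define
\begin{gather*}
\langle\phi\rangle:=\{n\in\N\mid n\models\phi\}\cup\{w\in W\mid\phi\in w\},\\
N_i(n,t):=\{\langle\psi\rangle\mid n\models[t]_i\psi\},\qquad
N_i^\Ob(n,s):=\{\langle\psi\rangle\mid n\models\ob{s}_i\psi\}.
\end{gather*}
If $\langle\phi\rangle=\langle\psi\rangle$, then $\phi$ and $\psi$ are true at the same times.
Also $\phi\sim_W\psi$, so they belong to the same values. Hence $\langle\phi\rangle\in N_i(n,t)$
iff $n\models[t]_i\phi$, and likewise for deontic assertions. Induction on $\phi$ now gives
$\|\phi\|=\langle\phi\rangle$. Item~2 of Definition~\ref{def:neighborhood} follows from soundness
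for the linear system. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:N}
For all $\CS$, $T$ and $\chi$, we have $T\models^N_\CS\chi$ iff $T\vdash^\omega_\CS\chi$. If $T$
is temporally finite, these are also equivalent to $T\vdash_\CS\chi$. Countermodels can be chosen
with a single run and countable width.
\end{theorem}
\begin{proof}
Soundness follows from item~2 of Definition~\ref{def:neighborhood} and the temporal clauses. For
completeness, take the linear countermodel from Theorem~\ref{thm:F} or~\ref{thm:omega}, and apply
Lemma~\ref{lem:transfer} with $W=\{\{\phi\}\mid\phi\in\Fm\}$. \qed
\end{proof}

\section{The number of non-normal states}
\label{sec:width}

Because of the formulas $\tm{m}$, every interpreted-neighborhood system has infinitely many
normal states. Its width, however, may be finite. We now find how far the width in
Theorem~\ref{thm:N} can be reduced.

\begin{definition}
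Let $\wid(n)$ be the least $k\in\N$ such that every consistent formula of length at most $n$ is
true at a normal state of some interpreted-neighborhood system of width at most $k$. If there is
no such $k$, put $\wid(n):=\infty$.
\end{definition}

In the examples below we fix an agent $i$ and omit it from the notation. Put
\[
\kappa:=\ob{x}\bot\ \wedge\ \ob{\ddagger x}(p\to\neg p)\ \wedge\
\ob{\ddagger x}(\neg p\to\neg p).
\]
Implicit constants may depend on $\Ag$ and $\CS$, but not on $n$.

\begin{theorem}[Width]\label{thm:width}
\begin{enumerate}
\item For every $\CS$, we have $\wid(n)\ge\log_2n-O(1)$.
\item If $\CS$ is finite, then $\wid(n)\le\log_2n+O(1)$.
\item If $\CS$ is axiomatically appropriate, then $\wid(n)\ge2^{\Omega(n)}$. If it is also
schematic, then $\wid(n)=O(n2^n)$.
\item If $\CS$ is axiomatically appropriate and injective, then $\kappa$ is consistent but is not
satisfiable in any system of finite width. So $\wid(n)=\infty$ for $n\ge|\kappa|$.
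\item Let $f:\N\to\N$ be nondecreasing, with $f(n)\ge\log_2n$ for $n\ge1$. Then there is a $\CS$
such that $f(n)\le\wid(n)\le f(n)+O(1)$ for $n\ge7$.
\end{enumerate}
All upper bounds are attained by systems with a single run.
\end{theorem}

Since $\wid$ is nondecreasing, items 1 and 5 describe all the everywhere finite functions $\wid$
up to an additive constant.

We say that $s$ \emph{justifies} $\phi$ at a normal state if $\ob{s}\phi$ is true there. The
lower bounds rest on two facts.
\begin{itemize}
\item[] (W1) At a normal state, the truth of an assertion depends on its body only through the
truth set of the body.
\item[] (W2) In a system of finite width $k$, the formulas that are true at all normal states
have at most $2^k$ distinct truth sets.
\end{itemize}

\subsection{Finite constant specifications}

\begin{proof}[of Theorem~\ref{thm:width}, item 1]
For $m\ge2$, take distinct atoms $p_1,\ldots,p_m$. Put $\tau_j:=p_j\to p_j$ and
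\[
\lambda_m:=\bigwedge_{j=1}^{m-1}\Big(\Box([x]\tau_{j+1}\to[x]\tau_j)\wedge
\Diamond([x]\tau_j\wedge\neg[x]\tau_{j+1})\Big).
\]
This formula has length $O(m)$. Consider the linear system whose assignment at time $n$ is
$E_\emptyset$ with $e_i(x)$ changed to $\{\tau_j\mid j\le\min(n,m)\}$. The change is permitted,
because (E1) puts no formula into the value of a variable. This system satisfies $\lambda_m$ at
time $0$, so $\lambda_m$ is consistent.

Suppose that $r(n_0)\models\lambda_m$ in a neighborhood system. The sets
$\{n\ge n_0\mid r(n)\models[x]\tau_j\}$ strictly decrease as $j$ grows. By (W1), the $m$ truth
sets $\|\tau_j\|$ are distinct. By (W2), the width is at least $\log_2m$. \qed
\end{proof}

For the upper bound, we collect the irrelevant formulas into sets that cannot take part in an
application.

\begin{lemma}\label{lem:truncate}
Let $\chi$ be consistent. Let $F$ be a finite set, closed under subformulas, that contains the
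bodies of all assertions in $\Subf(\chi)\cup\CS^\Ep$. Let $Z$ be a set of implications whose
antecedents lie outside $F\cup Z$. Suppose that $F\cup Z$ includes every $I_{i,s}$ and contains
the bodies of all members of $\CS^\Ob$. Then $\chi$ is satisfiable with a single run and width at
most $\lceil\log_2(|F|+3)\rceil$.
\end{lemma}
\begin{proof}
Since $F$ is closed under subformulas, $Z$ is disjoint from $F$. Let $G$ be the set of epistemic
assertions outside $F$. For $\Gamma\in\MCS$, define
\[
e_i(t):=(e_i^\Gamma(t)\cap F)\cup G,\qquad o_i(s):=(o_i^\Gamma(s)\cap F)\cup Z.
\]
An implication in $F$ has its antecedent and consequent in $F$. The set $G$ contains no
implications, and no antecedent of a member of $Z$ lies in any $o_i(u)$. Therefore
\[
e_i(t)\cdot e_i(u)\subseteq(e_i^\Gamma(t)\cdot e_i^\Gamma(u))\cap F,\qquad
o_i(s)\cdot o_i(u)\subseteq(o_i^\Gamma(s)\cdot o_i^\Gamma(u))\cap F.
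\]
These inclusions give both application conditions. With $u=s$, the second also gives (E3).

For positive introspection, let $\phi\in e_i(t)$. If $[t]_i\phi\notin F$, then $[t]_i\phi\in G$.
Otherwise $\phi\in F$, so $\phi\in e_i^\Gamma(t)$ and $[t]_i\phi\in e_i^\Gamma(!t)\cap F$. The
condition for sums is inherited from $E^\Gamma$. Those for constants and for $\ddagger$ follow
from the hypotheses on $F$ and $Z$.

We have thus defined an evidence assignment. It agrees with $E^\Gamma$ on $F$, so it fits
$\Gamma$ on $\Subf(\chi)$. By Lemma~\ref{lem:existence}, $\chi$ is satisfied in a linear system
that uses only assignments of this form.

Partition $\Fm$ into the singletons of $F$, the sets $G$ and $Z$, and the remainder. Every value
is a union of cells. Number the cells in binary, and for each digit position take the union of
the cells with a $1$ in that position. This gives a family $W$ of at most
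$\lceil\log_2(|F|+3)\rceil$ sets to which Lemma~\ref{lem:transfer} applies. \qed
\end{proof}

For a finite set $F_0$ closed under subformulas, put
\[
F_0^*:=F_0\cup\{\ob{s}_i\phi\to\phi\mid\ob{s}_i\phi\in F_0\},\qquad
Z(F_0):=\{\ob{s}_i\phi\to\phi\mid\ob{s}_i\phi\notin F_0\},
\]
where $i$ ranges over all agents. Then $F_0^*$ is closed under subformulas, has at most $2|F_0|$
members, and contains no new assertions. The union of the two sets includes every $I_{i,s}$. The
antecedents of the members of $Z(F_0)$ are assertions outside $F_0^*$, so they also lie outside
any set of implications.

\begin{proof}[of Theorem~\ref{thm:width}, item 2]
Let $\chi$ be consistent with $|\chi|\le n$. Put $F_0:=\Subf(\{\chi\}\cup\CS)$, which has at most
$n+O(1)$ members. Apply Lemma~\ref{lem:truncate} with $F=F_0^*$ and $Z=Z(F_0)$. \qed
\end{proof}

\subsection{Axiomatically appropriate constant specifications}

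The exponential lower bound arises as follows. A binary counter makes the obligations run through
$2^m$ truth assignments to $m$ theorems. An agent who can justify every tautology then
distinguishes doubly exponentially many Boolean combinations of these theorems, all of them
valid.

\begin{lemma}\label{lem:exp-lower}
Let $\CS$ be axiomatically appropriate. For each $m\ge1$ there is a consistent formula of length
$O(m)$ that is satisfiable only in systems of width at least $2^m-1$.
\end{lemma}
\begin{proof}
Take distinct atoms $p_j,b_j$ for $1\le j\le m$ and $d_j$ for $1\le j\le m+1$. Choose constants
$c_j$ such that $q_j:=[c_j](p_j\to p_j)\in\CS$. Put
\begin{align*}
\gamma_j&:=(d_{j+1}\leftrightarrow d_j\wedge b_j)\wedge
 (\nxt b_j\leftrightarrow\neg(b_j\leftrightarrow d_j))\wedge
 (b_j\to\ob{x}q_j)\wedge(\neg b_j\to\ob{x}\neg q_j),\\
\chi_m&:=\Box\Big(d_1\wedge\ob{x}(\bot\to\bot)\wedge\ob{x}(\bot\to\top)\wedge
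 \bigwedge_{j=1}^m\gamma_j\Big).
\end{align*}
The length of $\chi_m$ is $O(m)$. The atoms $b_j$ form a counter that increases by one modulo
$2^m$ at each step, and the $d_j$ are its carries.

For consistency, take a linear system with such a counter. When the counter reads
$\alpha\in\{0,1\}^m$, use the assignment $E_Q$ with $Q=\{q_j\mid\alpha_j=0\}$. By
Lemma~\ref{lem:H}, this system satisfies $\chi_m$.

Now suppose that $\chi_m$ is true at a normal state of a neighborhood system. For each $\alpha$
there is a normal state at which the counter reads $\alpha$ and the formula under $\Box$ is true.
Let $U_\alpha$ be the set of formulas justified at that state by some deontic term. This set
contains all tautologies, by appropriateness, and is closed under modus ponens. It does not
contain $\bot$: if $s$ justified $\bot$, then $x\cdot s$ would justify both $\bot$ and
$\top=\neg\bot$. So $U_\alpha$ is closed under propositional consequence and is conflict-free.

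Let $\delta_\alpha$ be the conjunction of the $q_j$ with $\alpha_j=1$ and the $\neg q_j$ with
$\alpha_j=0$. Then $\delta_\alpha\in U_\alpha$. For each $X\subseteq\{0,1\}^m$ that contains
$(1,\ldots,1)$, put $\delta_X:=\bigvee_{\beta\in X}\delta_\beta$. Every $q_j$ is true at all
normal states, and hence so is $\delta_X$. If $\alpha\in X$, then $\delta_\alpha\to\delta_X$ is a
tautology. If $\alpha\notin X$, then $\delta_\alpha\to\neg\delta_X$ is a tautology. It follows
that
\[
\delta_X\in U_\alpha\iff\alpha\in X.
\]
By (W1), the $2^{2^m-1}$ formulas $\delta_X$ have distinct truth sets. The bound follows from
(W2). \qed
\end{proof}

For an upper bound we have to give values to the infinitely many terms that do not occur in the
formula. An epistemic term can simply be given the value $\Fm$. A deontic term cannot, since its
value must be conflict-free.

\begin{lemma}\label{lem:cover}
Suppose that, for every $\Gamma\in\MCS$ and every agent $i$, there is a stable family of at most
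$k$ sets such that each $o_i^\Gamma(s)$ is included in one of them. Then every consistent formula
of length at most $n$ is satisfiable with a single run and width at most
$|\Ag|\,(2n+k+1)\,2^{n+2}$.
\end{lemma}
\begin{proof}
Let $K$ be the set of subterms of the terms in the given formula $\chi$. Then $|K|\le n$. Fix
$\Gamma$ and $i$, and let $\fam$ be the corresponding family. On $K$, let $e_i$ and $o_i$ agree
with $E^\Gamma$. For $t\notin K$, put $e_i(t):=\Fm$. For deontic terms outside $K$, proceed by
recursion:
\begin{itemize}
\item if $s$ is not an application, let $o_i(s)$ be a member of $\fam$ that includes
$o_i^\Gamma(s)$;
\item let $o_i(s\cdot u)$ be a member of $\fam$ that includes $o_i(s)\cdot o_i(u)$.
\end{itemize}
The second choice is possible because $\fam$ is stable and, inductively, every value of $o_i$ is
included in a member of $\fam$. This also gives (E3).

Each condition in (E1) and (E2) requires certain formulas to lie in the value of some term. If
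that term is in $K$, so are its subterms, and the condition is inherited from $E^\Gamma$.
Otherwise it holds by construction. So we obtain an evidence assignment that fits $\Gamma$ on
$\Subf(\chi)$ and has at most $|\Ag|\,(2n+k+1)$ distinct values.

By Lemma~\ref{lem:existence}, $\chi$ is satisfied in a linear system that uses at most $2^{n+2}$
such assignments. Apply Lemma~\ref{lem:transfer} to the family $W$ of all their values. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:width}, item 3]
The lower bound follows from Lemma~\ref{lem:exp-lower}. Let $\CS$ be schematic as well. Fix
$\Gamma$ and $i$, and put $D:=\bigcup_so_i^\Gamma(s)$, so that $D\cdot D\subseteq D$. Some
constant $c$ has $\ob{c}_i(\bot\to p)\in\CS$. By substitution, $o_i^\Gamma(c)$ contains both
$\bot\to\bot$ and $\bot\to\top$. If $\bot\in o_i^\Gamma(s)$, then $o_i^\Gamma(c\cdot s)$ contains
$\bot$ and $\neg\bot$, which is impossible (compare \cite[Lemma 22]{FGLS21}). Thus
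$\bot\notin D$, and so $D$ is conflict-free. The family $\{D\}$ is stable, and
Lemma~\ref{lem:cover} applies with $k=1$. \qed
\end{proof}

We turn to injective specifications. Here a constant justifies only one formula by stipulation,
but in a system of finite width some constant is forced to justify a second one.

\begin{proof}[of Theorem~\ref{thm:width}, item 4]
We first show that $\kappa$ is consistent. Put $J:=I_x\cup\{p\to\neg p,\ \neg p\to\neg p\}$. Let
$\fam$ consist of $J$, the sets $I_s$ with $s\ne x$, and all sets with at most one element.

Within each infinite member of $\fam$, distinct implications have distinct antecedents. Each such
antecedent is a deontic assertion, $p$ or $\neg p$, and so belongs to no infinite member of
$\fam$. It follows that $P\cdot Q$ has at most one element, and that $P\cdot P=\emptyset$, for
all $P,Q\in\fam$. Hence $\fam$ is stable.

Put $g(x):=\{\bot\}$, $g(\ddagger x):=J$, and $g(\ddagger s):=I_s$ for $s\ne x$. Give the other
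variables the value $\emptyset$, and put $g(c):=\{\phi\mid\ob{c}\phi\in\CS\}$. By injectivity,
$g(c)$ has at most one element. Lemma~\ref{lem:stable} shows that $\kappa$ is consistent.

Now suppose that $\kappa$ is true at a normal state of a system of finite width. Put
$\theta_0:=p$ and $\theta_{h+1}:=\ob{x}\theta_h$. The formulas $\bot\to\theta_h$ are tautologies,
so by (W2) there are $k<l$ with $\|\bot\to\theta_k\|=\|\bot\to\theta_l\|$. By appropriateness,
some constant $c$ justifies $\bot\to\theta_k$. By (W1), it also justifies $\bot\to\theta_l$.
Define
\[
s_0:=c\cdot x,\qquad s_{j+1}:=(\ddagger x)\cdot s_j.
\]
At the given state, $s_0$ justifies both $\theta_k$ and $\theta_l$. By obligated factivity,
$\ddagger x$ justifies every $\theta_{h+1}\to\theta_h$. Hence both $s_k$ and $s_l$ justify $p$.
But $\ddagger x$ also justifies $p\to\neg p$ and $\neg p\to\neg p$. Starting from $s_k$, we find
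that $s_j$ justifies $\neg p$ for all $j>k$. So $s_l$ justifies both $p$ and $\neg p$, contrary
to \ax{no conflicts}. \qed
\end{proof}

\paragraph{\textbf{Conflicting obligations.}}
The proof of item 3 shows that an axiomatically appropriate schematic specification excludes
conflicts even between different reasons. Such conflicts are part of the motivation for $\JTO$,
and in the absence of deontic sums they are compatible with appropriateness
\cite[Remark 24]{FGLS21}. In view of item 4, one may ask whether allowing them under an
appropriate specification always forces infinite width. It does not.

\begin{proposition}
There is an axiomatically appropriate $\CS$ such that $\ob{x}p\wedge\ob{y}\neg p$ is consistent
for distinct variables $x,y$, and $\wid(n)=2^{\Theta(n)}$.
\end{proposition}
\begin{proof}
For $\epsilon\in\{0,1\}$, let $P_\epsilon$ be the set of formulas in which the number of
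occurrences of $\to$ is $\epsilon$ modulo $2$. Negation changes this parity, and
$P_\epsilon\cdot P_\delta\subseteq P_{\epsilon+\delta+1}$, with indices modulo $2$. So
$\{P_0,P_1\}$ is stable. Moreover, $I_{i,s}\subseteq P_1$.

Fix two constants $c_0,c_1$. For every axiom $A\in P_\epsilon$, let $\CS$ contain all formulas of
the two permitted forms that end in $A$ and use only $c_\epsilon$ in the prefix. This
specification is axiomatically appropriate. Apply Lemma~\ref{lem:stable} with
$g(c_1)=g(y)=g(\ddagger s)=P_1$ for all $s$, and with $g=P_0$ on the remaining constants and
variables. It shows that $\ob{x}p\wedge\ob{y}\neg p$ is consistent.

The lower bound is Lemma~\ref{lem:exp-lower}. For the upper bound, we verify the hypothesis of
Lemma~\ref{lem:cover} with $k=2$. Fix $\Gamma$ and $i$, and put $D:=\bigcup_so_i^\Gamma(s)$. If
$\bot\notin D$, use $\{D\}$. Otherwise let $\bot\in o_i^\Gamma(u)$, and suppose that some
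$o_i^\Gamma(s)$ contains formulas $\phi,\psi$ of different parity. The tautologies
$\bot\to(\phi\to\bot)$ and $\bot\to(\psi\to\top)$ then have the same parity $\epsilon$. So
$o_i^\Gamma((c_\epsilon\cdot u)\cdot s)$ contains $\bot$ and $\neg\bot$, which is impossible.
Thus each $o_i^\Gamma(s)$ is included in $P_0$ or in $P_1$. \qed
\end{proof}

\subsection{Other growth rates}

It remains to realize a prescribed function $f$. We use constants that have no effect until a
particular contradiction, of a prescribed length, becomes obligatory.

\begin{proof}[of Theorem~\ref{thm:width}, item 5]
Let $M:=\{7\}\cup\{m>7\mid f(m)>f(m-1)\}$. For $m\in M$ and $1\le j\le2^{f(m)}$, put
\[
\rho_m:=\neg(\bot\to\nxt^{m-7}\bot),\qquad \tau_{m,j}:=\rho_m\to\nxt^j\bot.
\]
Then $|\rho_m|=m-2$, and every implication with antecedent $\rho_m$ is a tautology. Take distinct
constants $a_{m,j}$ and $c_{m,j,k}$, where $1\le j<k\le2^{f(m)}$ in the second case. Let $\CS$
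consist of all the formulas
\[
\ob{a_{m,j}}\tau_{m,j},\qquad
\ob{c_{m,j,k}}(\rho_m\to\neg\tau_{m,j}),\qquad
\ob{c_{m,j,k}}(\rho_m\to(\tau_{m,k}\to\top)).
\]
We call $m$ the \emph{index} of these formulas and of their bodies. Let $n\ge7$.

\emph{Upper bound.} Let $\chi$ be consistent with $|\chi|\le n$. Let $F_0$ consist of the
subformulas of the bodies of the assertions in $\Subf(\chi)$, together with the subformulas of
the bodies of index at most $n$. Since $m\le2^{f(m)}$, index $m$ contributes $O(2^{f(m)})$
formulas. As $f$ is strictly increasing on $M$ and $n\le2^{f(n)}$, we get $|F_0|=O(2^{f(n)})$.

Put $F:=F_0^*$, and let $Z$ consist of $Z(F_0)$ and the bodies of index greater than $n$. To
apply Lemma~\ref{lem:truncate}, it remains to check that $\rho_m\notin F\cup Z$ for $m>n$. The
body of an assertion in $\chi$ has length at most $n-2$, so $\rho_m$ is not one of its
subformulas. Nor is $\rho_m$ a subformula of a body of a different index. Finally, the antecedent
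of $\rho_m$ is neither an assertion nor any $\rho_l$. So $\rho_m$ lies in no $I_{i,s}$ and is not
the body of a member of $\CS$. The lemma gives width at most $f(n)+O(1)$.

\emph{Lower bound.} Let $m$ be the largest member of $M$ with $m\le n$. Then $f(m)=f(n)$, and
$\ob{x}\rho_m$ has length $m$. We show that this formula is consistent. Let $\fam$ consist of all
sets with at most one element, all sets $I_s$, and, for $l\in M$ and $1\le j<k\le2^{f(l)}$, the
sets
\[
B_{l,j,k}:=\{\rho_l\to\neg\tau_{l,j},\ \rho_l\to(\tau_{l,k}\to\top)\},\qquad
B'_{l,j,k}:=\{\neg\tau_{l,j},\ \tau_{l,k}\to\top\}.
\]
The sets $I_s$, $B_{l,j,k}$ and $B'_{l,j,k}$ contain no assertion and no formula of the form
$\rho_h$ or $\tau_{h,j'}$. Consequently, none of them contains the antecedent of one of its own
members, and all members of $\fam$ are conflict-free. Also, for $P,Q\in\fam$, the set $P\cdot Q$
has at most one element unless $P=B_{l,j,k}$, in which case it is empty or equal to
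$B'_{l,j,k}$. So $\fam$ is stable.

Put $g(x):=\{\rho_m\}$, $g(\ddagger s):=I_s$ and $g(c):=\{\phi\mid\ob{c}\phi\in\CS\}$, and give
the other variables the value $\emptyset$. Lemma~\ref{lem:stable} shows that $\ob{x}\rho_m$ is
consistent.

Suppose that $\ob{x}\rho_m$ is true at a normal state, and that
$\|\tau_{m,j}\|=\|\tau_{m,k}\|$ for some $j<k$. By (W1), $a_{m,j}$ justifies both $\tau_{m,j}$
and $\tau_{m,k}$. The term $c_{m,j,k}\cdot x$ justifies both $\neg\tau_{m,j}$ and
$\tau_{m,k}\to\top$. Hence $(c_{m,j,k}\cdot x)\cdot a_{m,j}$ justifies $\bot$ and $\neg\bot$, a
contradiction. So the $2^{f(m)}$ tautologies $\tau_{m,j}$ have distinct truth sets. By (W2), the
width is at least $f(m)=f(n)$. \qed
\end{proof}

\end{document}
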